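\documentclass[10pt,letterpaper]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{A Finite-Sample Calibrated Sandwich Likelihood for Bayesian Quantile Regression, with a Sharp Dimension Threshold in a Gaussian Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any prior on the coefficients of a linear quantile regression, we construct randomized credible sets with finite-sample prior-averaged coverage under all independent error laws having the stated quantile. With i.i.d.\ data, well-conditioned sub-Gaussian covariates, bounded H\"older-$1/2$ error densities and $p^3/n\to0$, they are asymptotically as small as sandwich posterior sets with arbitrarily slightly increased variance and credibility, uniformly over priors and functionals. In a Gaussian benchmark whose prior is comparable in strength to the data, the best length that a calibrated interval can achieve with probability tending to one has a sharp transition at $p\asymp(n\log n)^{1/3}/(\log\log n)^{2/3}$. Below this order it is the length of the sandwich posterior interval. Above it, it is the length of the prior interval.
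\end{abstract}

\section{Introduction}

In linear quantile regression, responses and $p$-dimensional covariates are related by
\begin{equation}\label{model}
Y_i=X_i^T\beta+Z_i,\qquad P(Z_i\le0)=\tau,\qquad i=1,\dots,n,
\end{equation}
where the errors $Z_i$ are independent and their laws are otherwise unknown. The usual Bayesian analysis \citep{yu} combines a prior $\Pi$ with the asymmetric Laplace (ALD) working likelihood $\exp\{-\sum_i\rho_\tau(Y_i-X_i^T\beta)\}$. Here $\rho_\tau(u)=u\psi(u)$ and $\psi(u)=\tau-I(u\le0)$. The resulting credible sets generally have the wrong size. Following \citet{muller}, \citet{sriram} replaces the working likelihood by a normal one with sandwich covariance, and estimates that covariance from the ALD posterior. Related corrections appear in \citet{ch}, \citet{ywh}, \citet{lihe} and \citet{ji}.

These corrections are justified asymptotically and for regular error densities. In Sriram's theorems the prior disappears in the limit. His method is recommended most strongly, however, for small samples with informative priors, and there the evidence comes from simulation. This is the setting in which a Bayesian analysis has the most to offer, and two properties are wanted in it.
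\begin{itemize}
\item[(i)] \emph{Calibration.} A set $\hat C$ for a functional $\vartheta(\beta)$ is calibrated for $\Pi$ if $P(\vartheta(\beta)\in\hat C)\ge1-\alpha$ for every design and all error laws in (\ref{model}), when $\beta\sim\Pi$ independently of the errors. This is the coverage criterion of \citet{mb}, required over all error laws. It asks the analyst to believe the prior and the quantile model, but not a likelihood.
\item[(ii)] \emph{No loss.} When the error densities happen to be regular, $\hat C$ should be about as small as a credible set of the sandwich posterior, with the prior in full effect.
\end{itemize}

This paper studies when (i) and (ii) can hold together. We give a method that has property (i) for every prior, functional and dimension, and every $n\ge5$ (Theorem \ref{cal}). For i.i.d.\ data with well-conditioned sub-Gaussian covariates and bounded H\"older-$1/2$ densities, it has property (ii) when $p^3/n\to0$, up to an arbitrarily small increase in variance and credibility (Theorem \ref{free}). This is uniform over priors and functionals, so the prior may be discrete, multimodal or as concentrated as the likelihood. For normal priors and linear functionals, a refinement reduces the excess length to order
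\begin{equation}\label{rate}
\Delta_n=\Big(\frac pn\Big)^{3/4}\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}},
\end{equation}
under the same regularity and $p\le n^{1-\gamma}$ for a fixed $\gamma>0$ (Theorem \ref{sharp}).

This order cannot be improved in general, even in its iterated logarithm. We show this in a randomized experiment with Gaussian controls, Gaussian errors and prior $N(0,(g/n)I)$. For fixed $g$, consider the best length that a calibrated interval for the treatment coefficient can achieve with probability tending to one. It is that of the sandwich posterior interval if $\sqrt n\Delta_n\to0$, and that of the \emph{prior} interval if $\sqrt n\Delta_n\to\infty$ (Theorem \ref{threshold}). Theorem \ref{diffuse} gives the exact order of the best length for more diffuse priors. In the same model, the original two-step method has limiting coverage near zero when $g$ is small (Proposition \ref{slba}).

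The closest finite-sample work uses the fact that the signs of the errors are pivotal; see \citet{pwy}, \citet{chj} and \citet{cd}. The last two papers obtain frequentist intervals by projecting joint regions, which is conservative for a single coefficient. \citet{dgg} combine finite-sample validity with asymptotic exactness for means and least squares, under moment bounds and without a prior. On the Bayesian side, \citet{lavine} studies a sign-based approximate likelihood for quantiles, and \citet{dl} condition on a robust statistic. Growth conditions near $p^3/n\to0$ are familiar as sufficient conditions for asymptotic normality \citep{welsh,heshao}, and smoothing relaxes them to $p^{8/3}/n\to0$ for smooth densities \citep{hptz}. Our threshold is a limit on every procedure that is calibrated without such smoothness.

Several tools are borrowed. These are preliminary localization \citep{bb}, Gaussian smoothing of a decision rule \citep{crk}, deconvolution kernels \citep{sc}, and alternatives concealed at high frequencies or along unknown directions \citep{fan,dks}.

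The method is given in Section \ref{method} and its general properties in Section \ref{theory}. Section \ref{bench} treats the benchmark. The lemmas are proved in the Appendix.

\section{The Exact Sandwich Likelihood Method}\label{method}

Fix $\tau\in(0,1)$, $\alpha\in(0,1/2)$ and a tuning constant $\epsilon\in(0,1/4)$, and let $\alpha'=\epsilon\alpha$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z_u=\Phi^{-1}(u)$, and $\bar z=z_{1-\alpha/2}$. Matrix norms are operator norms. Put
\[
d=\max(p,n^{1/4}),\qquad \delta=(d/n)^{1/2}.
\]
For $n\ge5$, divide the observations into blocks $I_0$ and $I_1$ of size $m=\lceil\epsilon n\rceil$ and a main block $I_2$ of size $N=n-2m$. Given a symmetric matrix $\hat A$ computed from $I_0$, define the one-step estimator started at $b$ by
\[
T(b)=b+\hat A\bar\psi(b),\qquad \bar\psi(b)=\frac1N\sum_{i\in I_2}X_i\psi(Y_i-X_i^Tb).
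\]
The method rests on two facts.
\begin{itemize}
\item[(a)] Started at the true $\beta$, this estimator has an exactly known likelihood. Given $\beta$, $\hat A$ and the design, $T(\beta)-\beta$ is distributed as
\[
D^*=\frac{\hat A}N\sum_{i\in I_2}X_i(\tau-B_i^*),\qquad B_i^*\ \text{independent Bernoulli}(\tau).
\]
The covariance of $D^*$ is the sandwich $\Omega=\tau(1-\tau)N^{-2}\hat A\big(\sum_{I_2}X_iX_i^T\big)\hat A$.
\item[(b)] Although $T(\beta)$ is not observed, $T(b)$ hardly depends on $b$ among plausible values when the densities are regular (Lemma \ref{linear}).
\end{itemize}
We can therefore do an exact Bayesian analysis of $T(\beta)$ and then allow for every value it could plausibly have. Starred variables are simulated, and $E^*$ and $P^*$ refer to them alone.

\begin{itemize}
\item[] \textbf{Step 1.} (Pilot step) Let $\hat\beta_0$ minimize $\sum_{I_0}\rho_\tau(Y_i-X_i^Tb)$, taking the centroid if there are several minimizers. Set
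\[
\hat A=\Big\{\frac1{2m\delta}\sum_{i\in I_0}X_iX_i^T\,I(|Y_i-X_i^T\hat\beta_0|\le\delta)\Big\}^{-1},
\]
as in \citet{powell}. If this is undefined, set $\hat A=I$.

\item[] \textbf{Step 2.} (Exact sandwich step) Consider the fully specified model
\begin{equation}\label{exact}
T^*=\beta^*+D^*+\xi^*,\qquad \beta^*\sim\Pi,\quad \xi^*\sim N(0,\epsilon\Omega),
\end{equation}
with independent summands. Choose a rule $\lambda(t,\theta)\in[0,1]$, the probability of reporting the value $\theta$ on seeing $T^*=t$, such that
\begin{equation}\label{rule}
E^*\lambda(T^*,\vartheta(\beta^*))\ge1-\alpha+2\alpha'.
\end{equation}
The rule may use the data only through $\hat A$ and the design. The indicator of any posterior credible set in (\ref{exact}) with this credibility qualifies.

\item[] \textbf{Step 3.} (Inversion step) Let $\bar\lambda(t,\theta)=E^*\lambda(t+\xi^*,\theta)$ and
\[
\cB=\{b:\|\bar\psi(b)\|\le R\},\qquad R^2=\frac{\tau(1-\tau)}{\alpha'N^2}\sum_{i\in I_2}\|X_i\|^2 .
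\]
Draw $u_0$ uniformly on $(0,1)$ and report
\[
\hat C=\{\vartheta(b):\ b\in\cB,\ \bar\lambda(T(b),\vartheta(b))\ge u_0+\alpha'\}.
\]
\end{itemize}
When size is measured by a $\sigma$-finite measure $\mu$, the \emph{smallest rule} minimizes $E^*\int\lambda(T^*,\theta)\mu(d\theta)$ subject to (\ref{rule}). It exists by the Neyman--Pearson lemma, and thresholds the posterior density at a cutoff common to all $t$. Functionals and rules are Borel, and probabilities involving projected sets are taken in the completion.

For a normal prior and a linear functional, the block $I_1$ allows a further improvement. Let $\Pi=N(0,\Sigma_0)$ with $\Sigma_0$ positive definite, and let $\vartheta(\beta)=c^T\beta$ with $\|c\|=1$. A nonzero prior mean can be subtracted from the model.

For $i\in I_1$, draw independent standard normal variables $\zeta_i^-$ and $\zeta_i^+$ conditioned to lie below and above $z_\tau$, respectively. Let $\zeta_i(b)=\zeta_i^-$ if $Y_i\le X_i^Tb$, and $\zeta_i(b)=\zeta_i^+$ otherwise. With $k_\tau=\tau(1-\tau)/\phi(z_\tau)$, define
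\[
T_1(b)=b+\frac{k_\tau\hat A}m\sum_{i\in I_1}X_i\zeta_i(b),\qquad
\Omega_1=\frac{k_\tau^2}{m^2}\hat A\Big(\sum_{i\in I_1}X_iX_i^T\Big)\hat A .
\]
The $\zeta_i(\beta)$ are independent standard normal. Thus $T_1(\beta)-\beta$ is exactly $N(0,\Omega_1)$ under every error law, and this error can be deconvolved.

To do so, fix a smooth even function $\varpi$, supported in $[-1,1]$, with $\varpi(0)=1$. Put
\[
\Psi_\nu(y)=\tau-\frac12+\frac1\pi\int_0^1\frac{\sin(\omega y)}\omega\,\varpi(\omega)e^{\nu^2\omega^2/2}\,d\omega .
\]
Then $\Psi_0$ is a smoothed version of $\psi$, and $E\Psi_\nu(y+\nu G)=\Psi_0(y)$ for standard normal $G$. For $i\in I_2$, let
\[
s_i^2=X_i^T\Omega_1X_i,\quad K^2=\max\{1,\tfrac14\log(1/\delta)\},\quad h_i=\max(s_i,\delta)/K,\quad \nu_i=s_i/h_i\le K .
\]
Define
\[
M(b)=b+\frac{\hat A}N\sum_{i\in I_2}X_i\Psi_{\nu_i}\Big(\frac{Y_i-X_i^Tb}{h_i}\Big),
\]
and define $\bar M(b)$ in the same way with $\Psi_0$ in place of $\Psi_{\nu_i}$. For $G^*\sim N(0,\Omega_1)$ we then have
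\begin{equation}\label{deconv}
E^*M(b+G^*)=\bar M(b).
\end{equation}
The following step replaces Steps 2 and 3.
\begin{itemize}
\item[] \textbf{Step 3$'$.} (Deconvolution step) Let $\tilde c=(\Sigma_0+\Omega)^{-1}\Sigma_0c$. Let $q$ be the $1-\alpha+2\alpha'$ quantile of $|c^T\beta^*-\tilde c^T(\beta^*+D^*)|$, and let $\sigma^2(b)=\mathrm{Var}^*\{\tilde c^TM(b+G^*)\}$. Report the convex hull $\hat I$ of the values $c^Tb$ over all $b\in\cB$ satisfying
\begin{equation}\label{tests}
|c^Tb-\tilde c^TT(b)|\le q,\qquad
\big|\tilde c^T\{M(T_1(b))-\bar M(b)\}\big|\le\sigma(b)/\sqrt{\alpha'} .
\end{equation}
\end{itemize}
The second inequality rejects values of $b$ at which the smooth part of $T(b)$ has an unusually large fluctuation. Only the high-frequency part $T-\bar M$ is then left to lengthen the interval.

\begin{remark}
Calibration uses only one property of Step 1: $\hat A$ is unchanged when $X_i^Tb$ is added to each $Y_i$, so it carries no information about $\beta$. One may instead use $m$ times the ALD posterior covariance on $I_0$ under a \emph{flat} prior. For fixed $p$, the proof of Theorem \ref{free} applies to any such invariant pilot that consistently estimates the matrix $V^{-1}$ defined below. The informative prior enters only in Step 2.
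\end{remark}

\begin{remark}
Checking a given $b$ needs only simulation from known distributions. Computing the whole projected set is a nonconvex problem, and we do not claim an algorithm that is polynomial in $p$. For very small samples the set may be unbounded.
\end{remark}

\section{Theoretical Results}\label{theory}

Calibration needs nothing beyond the model.

\begin{theorem}\label{cal}
For every $n\ge5$, dimension $p$, prior $\Pi$ and functional $\vartheta$, the set $\hat C$ is calibrated for $\Pi$. The interval $\hat I$ is calibrated for $N(0,\Sigma_0)$.
\end{theorem}
\begin{proof}
The matrix $\hat A$ is a function of the design and the errors in $I_0$. Given these, $(\beta,T(\beta)-\beta)$ has the law of $(\beta^*,D^*)$. By (\ref{rule}),
\[
P\{\bar\lambda(T(\beta),\vartheta(\beta))\ge u_0+\alpha'\}\ge E\bar\lambda(T(\beta),\vartheta(\beta))-\alpha'\ge1-\alpha+\alpha' .
\]
Markov's inequality gives $P(\beta\notin\cB)\le\alpha'$, which proves the first claim.

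At $b=\beta$, the first inequality in (\ref{tests}) fails with probability at most $\alpha-2\alpha'$. Given $\beta$ and the errors in $I_0\cup I_2$, the function $M$ is fixed and $T_1(\beta)\sim N(\beta,\Omega_1)$. By (\ref{deconv}) and Chebyshev's inequality, the second inequality fails with probability at most $\alpha'$. Adding $P(\beta\notin\cB)$ proves the second claim.
\end{proof}

With $\tilde c=c$, which corresponds to a flat prior, the same proof applies to each fixed $\beta$. In that case $\hat I$ is a frequentist confidence interval.

To study size, let $(X_i,Z_i)$ be i.i.d.\ and independent of $\beta$, with $P(Z_i\le0\mid X_i)=\tau$. Their law may change with $n$, subject to three assumptions with a fixed constant $L$. The first controls the tails of the covariates.
\begin{itemize}
\item[] \textbf{Assumption 1.} $E\exp\{(X^Tu)^2/L^2\}\le2$ for all unit vectors $u$.
\end{itemize}
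The second is a global version of Assumption 5 of \citet{sriram}, with exponent $1/2$.
\begin{itemize}
\item[] \textbf{Assumption 2.} $Z$ has a conditional density $f(\cdot\mid X)\le L$, and $|f(y\mid X)-f(y'\mid X)|\le L|y-y'|^{1/2}$ for all $y,y'$.
\end{itemize}
The third ensures identification.
\begin{itemize}
\item[] \textbf{Assumption 3.} The smallest eigenvalue of $V=E[f(0\mid X)XX^T]$ is at least $1/L$.
\end{itemize}
Let $S=E[XX^T]$ and $\Sigma=\tau(1-\tau)V^{-1}SV^{-1}$. By the \emph{sandwich posterior} we mean the posterior given one observation from $N(\beta,\Sigma/n)$.

Throughout, $C$ denotes constants that may depend on fixed parameters such as $L,\tau,\alpha,\epsilon,\gamma$. The eigenvalues of $V$, $S$ and $\Sigma$ lie in $[1/C,C]$. By Bernstein's inequality on a net of the sphere, the average of $X_iX_i^T$ over each block is within $O_P(\delta)$ of $S$ when $p\le n$.

The first lemma makes fact (b) precise. None of the quantities bounded in it depends on the value of $\beta$.

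\begin{lemma}\label{linear}
Let Assumptions 1 to 3 hold, and let $p\le n^{1-\gamma}$ for a fixed $\gamma>0$. Then
\begin{itemize}
\item[(a)] $\sup_{b\in\cB}\|b-\beta\|=O_P(\sqrt{p/n})$;
\item[(b)] $\|\hat A-V^{-1}\|=O_P(\delta^{1/2})$, and hence $\|N\Omega-\Sigma\|=O_P(\delta^{1/2})$;
\item[(c)] $\sup_{b\in\cB}\|T(b)-T(\beta)\|=O_P(\delta^{3/2})$, and the same holds for $T_1$.
\end{itemize}
\end{lemma}

It yields property (ii) for all priors at once. Let $\kappa=(1+\epsilon)/(1-2\epsilon)$, which tends to one as $\epsilon\to0$.

\begin{theorem}\label{free}
Let Assumptions 1 to 3 hold and let $p^3/n\to0$.
\begin{itemize}
\item[(a)] The total variation distance between the $P^*$-law of $D^*+\xi^*$ and $N(0,\kappa\Sigma/n)$ tends to zero in probability.
\item[(b)] There are events $E_n$, determined by the covariates and errors alone, with $P(E_n)\to1$ and the following property. Take any $\Pi$, $\vartheta$ and $\mu$. Let $C^0(T^0)$ be any set of posterior probability at least $1-\alpha+3\alpha'$ for $\vartheta(\beta)$ in the model $\beta\sim\Pi$, $T^0\sim N(\beta,\kappa\Sigma/n)$. If $\hat C$ uses the smallest rule, then
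\[
E\big[\mu(\hat C)I_{E_n}\big]\le E\,\mu(C^0(T^0)).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Standardize by $\Omega^{-1/2}$. For any Borel set $B$, the function $t\mapsto P^*(t+\xi^*\in B)$ then has third derivatives in unit directions bounded by $C\epsilon^{-3/2}$. Replace the summands of $D^*$ one at a time by normal vectors with the same mean and covariance. By Taylor's formula and Lemma \ref{linear}(b), the total change in probability is, uniformly in $B$, at most
\[
O_P(1)\,n^{-3/2}\sum_{i\in I_2}\|X_i\|^3=O_P\{(p^3/n)^{1/2}\}.
\]
By Pinsker's inequality and Lemma \ref{linear}(b), the distance from $N(0,(1+\epsilon)\Omega)$ to $N(0,\kappa\Sigma/n)$ is $O_P(\sqrt{p\delta})=O_P\{(d^3/n)^{1/4}\}$. Both terms vanish.

(b) Write $\TV_n$ for the distance in (a). Let $E_n=E_n'\cap E_n''$, where
\[
E_n'=\Big\{\sup_{b\in\cB}\|(\epsilon\Omega)^{-1/2}(T(b)-T(\beta))\|\le\alpha'\Big\},\qquad E_n''=\{\TV_n\le\alpha'/2\},
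\]
and $E_n'$ includes the requirement that $\Omega$ be invertible. Since $\sqrt n\delta^{3/2}=(d^3/n)^{1/4}\to0$, Lemma \ref{linear} and (a) give $P(E_n)\to1$.

For every rule, comparison of two shifted normal laws gives
\[
|\bar\lambda(t,\theta)-\bar\lambda(t',\theta)|\le\|(\epsilon\Omega)^{-1/2}(t-t')\|.
\]
So on $E_n'$ we have $\hat C\subseteq\{\theta:\bar\lambda(T(\beta),\theta)\ge u_0\}$. The event $E_n''$ depends only on $\hat A$ and the design. Hence, by Fubini's theorem,
\begin{equation}\label{size}
E[\mu(\hat C)I_{E_n}]\le E\Big[I_{E_n''}\,E^*\!\int\lambda(T^*,\theta)\,\mu(d\theta)\Big].
\end{equation}

Let $f^*$ and $f^0$ be the marginal densities of $T^*$ and $T^0$, and consider the competing rule
\[
\lambda^0(t,\theta)=I(\theta\in C^0(t))\min\{1,f^0(t)/f^*(t)\}.
\]
Its expected size in (\ref{exact}) is at most $E\mu(C^0(T^0))$. Its coverage is at least $1-\alpha+3\alpha'-2\TV_n$, because the change of model and the factor $\min\{1,f^0/f^*\}$ each cost at most $\TV_n$. Thus $\lambda^0$ satisfies (\ref{rule}) on $E_n''$. The smallest rule has no larger expected size, and (\ref{size}) completes the proof.
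\end{proof}

The next lemma bounds the high-frequency part of $T$ and shows that $M$ is nearly constant.

\begin{lemma}\label{smooth}
Under the conditions of Lemma \ref{linear}, with probability tending to one, the following hold for all $b$ with $\|b-\beta\|\le\delta\log n$:
\[
\text{(a)}\quad\|T(b)-\bar M(b)\|\le C\delta^{3/2}\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}},
\qquad\text{(b)}\quad\|\nabla M(b)\|\le\delta^{1/3}.
\]
Moreover, with probability tending to one, $\|\nabla M(b)\|\le n$ for all $b\in\mathbb R^p$.
\end{lemma}

\begin{theorem}\label{sharp}
Let Assumptions 1 to 3 hold and let $p\le n^{1-\gamma}$. Let $\varsigma_n^2=c^T(\Sigma_0^{-1}+n\Sigma^{-1})^{-1}c$ be the sandwich posterior variance of $c^T\beta$. Then, uniformly in $\Sigma_0$ and $c$,
\[
\mathrm{length}(\hat I)\le\frac{2z_{1-\alpha/2+\alpha'}}{\sqrt{1-2\epsilon}}\,\varsigma_n+C\Delta_n+o_P(n^{-1/2}).
\]
For $\tilde c=c$ the same bound holds with $\varsigma_n^2=c^T\Sigma c/n$.
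\end{theorem}
\begin{proof}
With $\Gamma=\Omega^{-1/2}\Sigma_0\Omega^{-1/2}$ we have $\Omega^{1/2}\tilde c=(I+\Gamma)^{-1}\Gamma\,\Omega^{1/2}c$. So, with probability tending to one, $\|\tilde c\|\le C$ and also $\|\Omega_1\|\le C/n$. Any $b\in\cB$ satisfying (\ref{tests}) obeys
\begin{align*}
|c^Tb-\tilde c^TM(T_1(\beta))|\le{}& q+|\tilde c^T\{T(b)-\bar M(b)\}|+\sigma(b)/\sqrt{\alpha'}\\
&+|\tilde c^T\{M(T_1(b))-M(T_1(\beta))\}| .
\end{align*}
The centre $\tilde c^TM(T_1(\beta))$ does not depend on $b$. It therefore suffices to bound the four terms on the right uniformly over $\cB$.

For the first term, the Berry--Esseen theorem shows that $\tilde c^TD^*$ is within $O_P(\max_i\|X_i\|/\sqrt n)=o_P(1)$ of a normal law in Kolmogorov distance. This is preserved on adding the independent normal variable $(\tilde c-c)^T\beta^*$. The sum has variance
\[
c^T(\Sigma_0^{-1}+\Omega^{-1})^{-1}c\le\{1+o_P(1)\}\,\varsigma_n^2/(1-2\epsilon).
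\]
Since $\varsigma_n\le Cn^{-1/2}$, this gives the leading term. When $\tilde c=c$, the variance is $c^T\Omega c$ and the argument is the same.

By Lemmas \ref{linear}(a) and \ref{smooth}(a), the second term is at most $C\Delta_n$ if $p\ge n^{1/4}$, and at most $Cn^{-9/16}$ otherwise, with probability tending to one.

For the third term, $P^*(\|G^*\|>\tfrac12\delta\log n)\le e^{-d}$ for large $n$. The Gaussian Poincar\'e inequality and Lemma \ref{smooth} give
\[
\sigma^2(b)\le\|\Omega_1\|\,\|\tilde c\|^2\,E^*\|\nabla M(b+G^*)\|^2\le\frac Cn(\delta^{2/3}+n^2e^{-d})=o(1/n).
\]

Finally, $\|T_1(\beta)-\beta\|=O_P(\delta)$. By Lemmas \ref{linear}(c) and \ref{smooth}(b), the fourth term is $O_P(\delta^{11/6})$, which is negligible compared with the bound on the second.
\end{proof}

\section{A Gaussian Benchmark Study}\label{bench}

We now compare all calibrated procedures analytically in one model. Let $X_i=(1,U_i,W_i^T)^T$, where the treatment $U_i$ is uniform on $\{-1,1\}$ and the controls $W_i\sim N(0,I_{p-2})$ are independent of it. Write $\beta=(\beta_1,\beta_2,\beta_W^T)^T$. The target is $\beta_2$ and the prior is
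\[
\Pi=N(0,(g/n)I_p).
\]
Lengths are evaluated when $\beta\sim\Pi$ and $Z_i\sim N(-z_\tau,1)$ independently of $X_i$. We call this joint law the benchmark. It satisfies Assumptions 1 to 3, with $\Sigma=I/J$ and
\[
J=\phi(z_\tau)^2/\{\tau(1-\tau)\}<1 .
\]

One elementary fact is used repeatedly. Suppose that $\sqrt n\beta_2$ is normal with variance $v$, conditionally on variables that determine an interval. Then
\begin{equation}\label{anti}
P(\text{the interval covers }\beta_2\text{ and has length}\le\ell/\sqrt n)\le2\Phi\big(\ell/(2\sqrt v)\big)-1 .
\end{equation}
In the benchmark this holds with $v=g/(1+g)$, by conditioning on the data and the other coefficients.

We begin with the method of \citet{sriram}, which uses the prior both in estimating the sandwich and in the final update.

\begin{proposition}\label{slba}
In the benchmark with $p$ and $g$ fixed and ALD scale one, the equal-tailed $1-\alpha$ interval of that method has prior-averaged coverage at most
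\[
2\Phi\big(\bar z\sqrt{\tau(1-\tau)g(1+g)}\big)-1+o(1).
\]
\end{proposition}
\begin{proof}
Write $V_n^{-1}/n$ for the ALD posterior covariance and $S_n=n^{-1}\sum X_iX_i^T$. The ALD likelihood is log-concave, so the inequality of \citet{bl} bounds the posterior covariance by that of the normal prior. That is, $V_n^{-1}\preceq gI$. The final posterior is normal with covariance at most $\tau(1-\tau)V_n^{-1}S_nV_n^{-1}/n$, and $S_n\to I$. The interval therefore has length at most $\{2\bar zg\sqrt{\tau(1-\tau)}+o_P(1)\}/\sqrt n$. Now apply (\ref{anti}).
\end{proof}

At the median, a nominal $95\%$ interval thus has limiting coverage below $84\%$ for $g=1$ and below $42\%$ for $g=1/4$. This does not conflict with Sriram's theorems, in which the prior is fixed. In his simulations the true coefficients lie a tenth of a standard deviation from the mean of the informative prior, so very short intervals can still cover them.

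The obstacle facing every method is that uncertainty about the controls hides a small ripple in the error density. Such a ripple can move the quantile by order $\Delta_n$.

\begin{lemma}\label{hide}
Let $4\le p\le n^{1-\gamma}$ and $g\ge g_0$ for a fixed $g_0>0$. There is $c_0>0$ such that the following holds for large $n$ and all $|\Delta|\le c_0\Delta_n$. There are a conditional error law $Q_\Delta$ with $P(Z\le0\mid X)=\tau$, and a number $\Delta'=o(1)\Delta$, such that the laws of $(\beta_1,\beta_2,(X_i,Y_i)_{i\le n})$ under
\[
Z\sim Q_\Delta\qquad\text{and}\qquad Z\sim N(-z_\tau-\Delta'-\Delta U,1)
\]
differ by at most $C|\Delta|/\Delta_n+o(1)$ in total variation.
\end{lemma}

Call $\ell$ \emph{attainable} if some sequence of calibrated, possibly randomized, intervals has length at most $\ell/\sqrt n$ with benchmark probability tending to one. Let $\ell^*$ be the infimum of the attainable values. Define
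\[
p_n^*=\frac{(n\log n)^{1/3}}{(\log\log n)^{2/3}},\qquad\text{so that}\qquad\sqrt n\Delta_n=(p/p_n^*)^{3/4}.
\]

\begin{theorem}\label{threshold}
In the benchmark with $g>0$ fixed and $p\ge2$,
\begin{itemize}
\item[(a)] if $p/p_n^*\to0$, then $\ell^*=2\bar z(g^{-1}+J)^{-1/2}$, the value for the sandwich posterior interval;
\item[(b)] if $p/p_n^*\to\infty$, then $\ell^*=2\bar z\sqrt g$, the value for the prior interval.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The upper bound follows from Theorems \ref{cal} and \ref{sharp}, since $\epsilon$ is arbitrary.

For the lower bound, let $\ell$ be attainable. For $t\in\mathbb R$, give $Z+z_\tau$ a conditional density proportional to $\phi(y-tU/\sqrt n)$ on each side of $z_\tau$, with masses $\tau$ and $1-\tau$. These laws satisfy (\ref{model}), and $t=0$ is the benchmark. Put
\[
s=\sqrt n\beta_2,\qquad e_i=Y_i-\beta_1-W_i^T\beta_W+z_\tau,
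\]
and let $P_{s,t}$ be the law of $(U_i,e_i)_{i\le n}$. The variables $\beta_1,\beta_W,W_i$ are independent of $(s,U,e)$, so they can be treated as randomization. Let
\[
\xi_1=\frac1{k_\tau\sqrt n}\sum_iU_i\psi(e_i-z_\tau),\qquad \xi_2=\frac1{\sqrt n}\sum_iU_ie_i-\xi_1 .
\]
Under $P_{0,0}$ these converge to independent centred normals with variances $J$ and $1-J$.

In the log likelihood ratio, the shifted normal factor contributes $(s+t)(\xi_1+\xi_2)-(s+t)^2/2$. The two normalizing constants, with the cut placed at $z_\tau$, contribute $-t\xi_1+Jt^2/2+o_P(1)$. Moving the cut to $z_\tau+sU_i/\sqrt n$ adds a term with mean $Jst+o(1)$ and variance $O(n^{-1/2})$. Hence
\[
\log\frac{dP_{s,t}}{dP_{0,0}}=s\xi_1-\frac{Js^2}2+(s+t)\xi_2-\frac{(1-J)(s+t)^2}2+o_P(1).
\]
The laws $P_{s,t}$ are therefore mutually contiguous. The length bound holds with probability tending to one on average over $s$ at $t=0$. By a subsequence argument, it does so under every $P_{s,t}$.

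Now draw $t\sim N(0,g')$ independently of $s$. Coverage is still at least $1-\alpha$. By contiguity the likelihood ratios are uniformly integrable. So the exponentiated expansion holds in $L^1$ on each event $\{|\xi_1|+|\xi_2|\le C'\}$, and also after integrating over $(s,t)$ by dominated convergence. It follows that the posterior of $s$ approaches in total variation a normal law with variance
\[
v=\big\{g^{-1}+J+(g'+(1-J)^{-1})^{-1}\big\}^{-1}.
\]
By (\ref{anti}), $\ell\ge2\bar z\sqrt v$. Let $g'\to\infty$.

(b) The prior interval is calibrated, which gives the upper bound. For the lower bound we may assume $p\le\sqrt n$, because additional controls and their coefficients can be simulated.

Let $\ell$ be attainable, and let $P_t$ be the joint law when $Z\sim N(-z_\tau-tU/\sqrt n,1)$. For $t\ne0$ this law violates (\ref{model}). However, Lemma \ref{hide} applies with $\Delta=t/\sqrt n=o(\Delta_n)$, and the shift $\Delta'=o(n^{-1/2})$ is negligible in total variation. Calibration under $Q_\Delta$ therefore forces coverage at least $1-\alpha-o(1)$ under each $P_t$. Since $P_t$ is contiguous to $P_0$, the length bound also holds under $P_t$ with probability tending to one.

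By dominated convergence, both statements persist when $t\sim N(0,g')$. Under this mixture, given the data and $(\beta_1,\beta_W)$, the variable $\sqrt n\beta_2$ is exactly normal with variance $v=\{g^{-1}+(1+g')^{-1}\}^{-1}$. By (\ref{anti}), $\ell\ge2\bar z\sqrt v$. Let $g'\to\infty$.
\end{proof}

For more diffuse priors, $\Delta_n$ appears directly in the optimal length.

\begin{theorem}\label{diffuse}
In the benchmark, let $g=g_n\ge1$ and $4\le p\le n^{1-\gamma}$, and put
\[
\ell_n=\min\{\sqrt{g_n/n},\ n^{-1/2}+\Delta_n\}.
\]
Some calibrated interval has length at most $C\ell_n$ with probability tending to one. For some $c_1>0$ and all large $n$, every calibrated interval has length at least $c_1\ell_n$ with probability at least $1/2-\alpha$.
\end{theorem}
\begin{proof}
For the upper bound use $\hat I$ or the prior interval, according to which term defines $\ell_n$.

For the lower bound take $\Delta=c_2\min(\sqrt{g_n/n},\Delta_n)$ with $c_2$ small. By Lemma \ref{hide}, coverage is at least $1-\alpha-Cc_2-o(1)$ under the shifted normal errors. These produce benchmark data with coefficients $(\beta_1-\Delta',\beta_2-\Delta,\beta_W)$, whose law is within $Cc_2$ of $\Pi$ in total variation. So in the benchmark the interval contains both $\beta_2$ and $\beta_2+\Delta$ with probability at least $1-2\alpha-Cc_2-o(1)$.

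Also, by (\ref{anti}) with $v\ge1/2$, its length exceeds $c_2/\sqrt n$ with probability at least $1-\alpha-Cc_2$. The larger of $\Delta$ and $c_2/\sqrt n$ is at least $c_2\ell_n/2$.
\end{proof}

\begin{remark}
A distribution-free confidence interval is calibrated for every prior. Theorem \ref{diffuse} with $g_n=n$ and Theorem \ref{sharp} with $\tilde c=c$ thus show that its optimal length in this model, in the worst case over $\beta$, has exact order $n^{-1/2}+\Delta_n$ for $4\le p\le n^{1-\gamma}$.
\end{remark}

\begin{remark}[On the scope of the threshold]
Theorem \ref{threshold} concerns length bounds that hold with probability tending to one. It does not identify the smallest expected length, or the value of $\ell^*$ when $p\asymp p_n^*$. For arbitrary priors and functionals, Theorem \ref{free} stops at $p=o(n^{1/3})$. Whether it extends over the remaining logarithmic range up to $p_n^*$ is left open.
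\end{remark}

\section*{Appendix}

Lemmas \ref{linear} and \ref{smooth} both rest on one maximal inequality. Write $\mathbb P$ for the average over any one of the three blocks.

\begin{lemma}\label{chain}
Let Assumptions 1 and 2 hold, with $p\le n$ and $1/n\le r\le\Lambda\le1$. Let
\[
F(v)=a\,\chi(Z-X^Tv)-F_0,
\]
where $F_0$ does not depend on $v$. Here $a$ is a function of $(X,\zeta^-,\zeta^+)$ with $E|a|^k\le k!C_1^k$ for $k\ge1$. The function $\chi$ may depend on $X$ and has total variation at most $C_1$. Suppose that $E|F(v)|^k\le k!C_1^kr$ for $k\ge2$ and $\|v\|\le\Lambda$. Then, for large $n$, with probability at least $1-e^{-6d}$,
\[
\sup_{\|v\|\le\Lambda}|\mathbb PF(v)-EF(v)|\le C\big\{\delta\sqrt{r\log(3\Lambda/r)}+\delta^2\log^2n\big\},
\]
where $C$ may also depend on $C_1$.
\end{lemma}
\begin{proof}
We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm}. If $E|F|^k\le k!C^kw$ for all $k\ge2$, then $|\mathbb PF-EF|\le C'(\sqrt{wx/n}+x/n)$ with probability at least $1-2e^{-x}$.

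Since $\int|\chi(y-t)-\chi(y-t')|\,dy\le C_1|t-t'|$ and $f\le L$, the Cauchy--Schwarz inequality gives
\[
E|F(v)-F(v')|^k\le LC_1^k\,E\big[|a|^k|X^T(v-v')|\big]\le k!C^k\|v-v'\| .
\]
Let $r_j=2^{-j}r$, and let $j_0=O(\log n)$ be the first index with $r_{j_0}\le n^{-2}$. For $j\le j_0$, take an $r_j$-net of the ball with at most $(3\Lambda/r_j)^p$ points, and put $x_j=10d\log(3\Lambda/r_j)$.

Apply Bernstein's inequality with $x=x_0$ at the points of the first net. Apply it with $x=x_j$ to all increments between points of nets $j-1$ and $j$ that are at most $3r_j$ apart. Summing along chains bounds the deviation on the last net by
\[
C\sum_{j\le j_0}\big(\sqrt{r_jx_j/n}+x_j/n\big),
\]
which has the stated order.

If $v'$ is in the last net and $\|v-v'\|\le r_{j_0}$, then $|F(v)-F(v')|\le\bar F(v')$. Here $\bar F(v')$ is $|a|$ times the variation of $\chi$ on the interval with endpoints $Z-X^Tv'\pm r_{j_0}\|X\|$. As above, $E\bar F(v')^k\le k!C^kn^{-2}\sqrt p$ for $k\ge1$. One more application of Bernstein's inequality gives $\mathbb P\bar F(v')\le Cx_{j_0}/n$ throughout that net. The total failure probability is at most $C\sum_j(3\cdot2^j)^{-8d}\le e^{-6d}$.
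\end{proof}

Below, $a$ is linear or quadratic in $X^Tu$ for a unit vector $u$. A union bound over a $1/4$-net of the sphere, which has at most $9^p$ points, turns Lemma \ref{chain} into a bound on a Euclidean or operator norm. That bound holds with probability tending to one.

\begin{proof}[\textbf{Proof of Lemma \ref{linear}}]
(a) Let $\mathcal L(v)=\mathbb P\{\rho_\tau(Z-X^Tv)-\rho_\tau(Z)\}$ on the block $I_2$. This function is convex, vanishes at zero, and has subgradient $-\bar\psi(\beta+v)$ at $v$. Thus $\beta+v\in\cB$ implies $\mathcal L(v)\le R\|v\|$, where $R=O_P(\sqrt{p/n})$. By Assumptions 1 to 3,
\[
E\mathcal L(v)\ge\|v\|^2/(2L)-C\|v\|^{5/2}.
\]
Symmetrization and contraction give $E\sup_{\|v\|\le t}|\mathcal L(v)-E\mathcal L(v)|\le Ct\sqrt{p/n}$.

Take $t=C'\sqrt{p/n}$. For $C'$ large, with limiting probability as close to one as desired, $\mathcal L(v)>Rt$ on the whole sphere $\|v\|=t$. Since $\mathcal L(v)/\|v\|$ is nondecreasing along rays, (a) follows. The same argument on $I_0$ with $R=0$ gives $\|\hat\beta_0-\beta\|=O_P(\sqrt{p/n})$.

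(b) Apply Lemma \ref{chain} to $F(v)=(X^Tu)^2I(|Z-X^Tv|\le\delta)$, with $r=\delta$ and $\Lambda=C'\delta$. The deviation is $O_P(\delta^{3/2})$. By Assumption 2,
\[
|EF(v)/(2\delta)-u^TVu|\le LE\big[(X^Tu)^2(\delta+|X^Tv|)^{1/2}\big]=O(\delta^{1/2}).
\]
So the matrix inverted in Step 1 is within $O_P(\delta^{1/2})$ of $V$, and (b) follows from Assumption 3.

(c) We have
\[
T(\beta+v)-T(\beta)=v-\hat A\,\mathbb P\big[X\{I(Z\le X^Tv)-I(Z\le0)\}\big].
\]
The bracket has expectation $Vv+O(\|v\|^{3/2})$ in norm. Lemma \ref{chain}, with $a=X^Tu$, $F_0=aI(Z\le0)$ and $r=\Lambda=C'\delta$, bounds its deviation by $O_P(\delta^{3/2})$. Hence, uniformly on $\cB$,
\[
T(b)-T(\beta)=(I-\hat AV)(b-\beta)+O_P(\delta^{3/2}),
\]
and (a) and (b) finish the proof for $T$. For $T_1$, the bracket is multiplied by $k_\tau(\zeta^+-\zeta^-)$. This factor is sub-Gaussian, independent of $(X,Z)$, and has mean one, so the same argument applies.
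\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{smooth}}]
Condition on the blocks $I_0$ and $I_1$. With probability tending to one, $\|\hat A\|\le C$, $\|\Omega_1\|\le C/n$ and $\|I-\hat AV\|\le\delta^{2/5}$. Now $h_i$ and $\nu_i$ are functions of $X_i$, which we write as $h_X$ and $\nu_X$. Put $h=\delta/K\asymp\delta/\sqrt{\log n}$. Then
\[
h\le h_X\le h(1+C\|X\|/\sqrt d),\qquad Eh_X^4\le Ch^4 .
\]
We use Lemma \ref{chain} with $r=h$ and $\Lambda=\delta\log n$. Its bound is then at most $C\delta\sqrt{h\log\log n}$.

(a) The function $\Psi_0'$ is even, rapidly decreasing and has integral one. So $\chi_0=\psi-\Psi_0$ has bounded variation, decreases rapidly, and is odd away from the origin. We have
\[
T(\beta+v)-\bar M(\beta+v)=\hat A\,\mathbb P\big[X\chi_0((Z-X^Tv)/h_X)\big].
\]
Let $F(v)=X^Tu\,\chi_0((Z-X^Tv)/h_X)$. Then $E|F(v)|^k\le C^kE[|X^Tu|^kh_X]\le k!C^kh$, so Lemma \ref{chain} applies. Since $\int\chi_0=0$, Assumption 2 gives
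\[
|EF(v)|\le CE\big[|X^Tu|h_X^{3/2}\big]\le Ch^{3/2}\le C\delta\sqrt h .
\]
The total is at most $C\delta\sqrt{h\log\log n}$, which is the claim.

(b) We have $\Psi_\nu'(y)=(2\pi)^{-1}\int e^{i\omega y}\varpi(\omega)e^{\nu^2\omega^2/2}d\omega$, so $\int\Psi_\nu'=1$. Two integrations by parts show that, for $\nu\le K$,
\[
|\Psi_\nu'(y)|+|\Psi_\nu''(y)|\le CA_n(1+|y|)^{-2},\qquad A_n=K^4e^{K^2/2}=K^4\delta^{-1/8},
\]
where the last equality holds for large $n$. Also $\nabla M(\beta+v)=I-\hat A\hat V(v)$, with
\[
\hat V(v)=\mathbb P\big[XX^Th_X^{-1}\Psi_{\nu_X}'((Z-X^Tv)/h_X)\big].
\]
Apply Lemma \ref{chain} with $a=(X^Tu)^2$ and $\chi(y)=h(A_nh_X)^{-1}\Psi_{\nu_X}'(y/h_X)$. This function has supremum and variation at most $C$, and $\int|\chi|\le Ch$, so the conditions hold. We get, uniformly in $\|v\|\le\Lambda$,
\[
\|\hat V(v)-E\hat V(v)\|\le CA_n\delta\sqrt{(\log\log n)/h}.
\]
By Assumption 2, $\|E\hat V(v)-V\|\le CA_n(\Lambda+h)^{1/2}$. Both bounds are at most $\delta^{3/8}(\log n)^C=o(\delta^{1/3})$, which proves (b).

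Finally, for every $v$, $\|\hat V(v)\|\le CA_nh^{-1}\|\mathbb PXX^T\|=o_P(n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{hide}}]
Put $k=p-2$, $g_1=g_0/2$, $w=g_1/(1+g_1)$ and
\[
h^2=\frac{wk}{20n\log n}.
\]

\emph{The error law.} Fix a real odd Schwartz function $\varphi_0$ whose Fourier transform is supported in $1\le|\omega|\le2$ and which satisfies $\int_{-\infty}^0\varphi_0=-1$. For instance, differentiate an even function with this Fourier support and value $-1$ at zero. Let
\[
\varphi(y)=\eta\{\varphi_0((y-z_\tau)/h)+\varphi_0((y+z_\tau)/h)\},\qquad|\eta|\le\eta_0,
\]
where $\eta_0\to0$ is chosen below. As $\varphi$ is odd, $\phi(y)\{1+U\varphi(y)\}$ is a density for large $n$. Write its $\tau$th quantile as $z_\tau+\Delta'+\Delta U$.

By dominated convergence,
\[
\int_{-\infty}^{z_\tau}\varphi\phi=-\eta h\phi(z_\tau)\{1+I(z_\tau=0)+o(1)\}.
\]
Both densities equal $\phi\{1+o(1)\}$ uniformly. Therefore
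\[
\Delta=\eta h\{1+I(z_\tau=0)+o(1)\},\qquad\Delta'=o(1)\Delta,
\]
and $\Delta$ is continuous in $\eta$. Let $Q_\Delta$ be the law of $e-z_\tau-\Delta'-\Delta U$, where $e$ has this density.

\emph{The likelihood ratio.} Let $W$ be the $n\times k$ matrix of controls and $H$ the projection onto its columns. Suppose for now that $\beta_W\sim N(0,g_1(W^TW)^{-1})$, and put $\tilde Y=W\beta_W+e$. Let $P$ be the law of $(U,W,\tilde Y)$ when the $e_i$ are standard normal, and $Q$ its law when they have densities $\phi(1+U_i\varphi)$. Then
\[
\frac{dQ}{dP}=E\Big[\prod_i\{1+U_i\varphi(e_i)\}\,\Big|\,U,W,\tilde Y\Big],
\]
where the expectation is in the normal model. Let $e$ and $e'$ be conditionally independent draws from this conditional law. Averaging over $U$ gives
\begin{equation}\label{chi}
1+\chi^2(Q,P)=E\prod_i\{1+\varphi(e_i)\varphi(e_i')\}.
\end{equation}
Given $H$, the pair $(e,e')$ is normal, with identity marginal covariances and cross-covariance $(I+g_1H)^{-1}=I-wH$. Hence $e^+=(e+e')/2$ and $e^-=(e-e')/2$ are independent given $H$, with covariances $I-wH/2$ and $wH/2$.

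\emph{Reduction to independent coordinates.} The projection $H$ is uniformly distributed. So $e^-$ is spherically symmetric with $\|e^-\|^2\sim(w/2)\chi^2_k$. Equivalently, it is a mixture of $N(0,\sigma_-^2I_n)$, where
\[
\sigma_-^2=wB/2,\qquad B\sim\mathrm{Beta}(k/2,(n-k)/2).
\]
Given $e^-$, with direction $u$, we have $H=uu^T+H'$, where $H'$ is a uniform projection of rank $k-1$ in $u^\perp$. Thus $u^Te^+\sim N(0,1-w/2)$. Independently of this, the component of $e^+$ in $u^\perp$ is spherically symmetric, with squared norm distributed as $\chi^2_{n-k}+(1-w/2)\chi^2_{k-1}$. That component is a mixture of $N(0,\sigma_+^2I_{n-1})$, where
\[
\sigma_+^2=1-wB'/2,\qquad B'\sim\mathrm{Beta}((k-1)/2,(n-k)/2).
\]
Since $1/2\le1-w/2\le\sigma_+^2\le1$, the $N(0,1-w/2)$ density is at most $\sqrt2$ times the $N(0,\sigma_+^2)$ density. The law of $(e^+,e^-)$ is therefore at most $\sqrt2$ times a mixture of the laws $N(0,\sigma_+^2I_n)\otimes N(0,\sigma_-^2I_n)$. The product in (\ref{chi}) is nonnegative, so
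\[
1+\chi^2(Q,P)\le\sqrt2\,E(1+\varrho)^n,\qquad
\varrho=E\big[\varphi(\sigma_+G+\sigma_-G')\varphi(\sigma_+G-\sigma_-G')\mid B,B'\big],
\]
where $G$ and $G'$ are independent standard normal variables.

\emph{Bounding the divergence.} The Fourier transform of $\varphi$ is bounded by $C|\eta|h$ and supported in $1/h\le|\omega|\le2/h$. For $\omega,\omega'$ in this set, the inequalities $\sigma_-^2\le1/2\le\sigma_+^2$ give
\[
\sigma_+^2(\omega+\omega')^2+\sigma_-^2(\omega-\omega')^2\ge\tfrac14(\omega+\omega')^2+2\sigma_-^2/h^2 .
\]
Writing $t=nB/k$, Fourier inversion now yields
\[
|\varrho|\le C_2\eta^2h\,e^{-\sigma_-^2/h^2}=C_2\eta^2h\,n^{-10t}.
\]
Choose $\eta_0$ so that $C_2n\eta_0^2h=\frac18k\log\log n$. Then $\eta_0\to0$ because $p\le n^{1-\gamma}$, and $\eta_0h\asymp\Delta_n$. At $\eta=\eta_0$,
\[
1+\chi^2(Q,P)\le\sqrt2\,E\exp\big\{\tfrac18k(\log\log n)\,n^{-10t}\big\}.
\]

By Lemma 2.2 of \citet{dg}, $P(t\le x)\le(xe^{1-x})^{k/2}$ for $0<x<1$. We split the expectation into three ranges.
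\begin{itemize}
\item On $t\ge1/10$, the exponent is at most $1$.
\item On $(\log n)^{-1/2}\le t<1/10$, the exponent is $o(k)$ and the probability is at most $(3/10)^{k/2}$.
\item On $t<(\log n)^{-1/2}$, the exponent is at most $\frac18k\log\log n$ and the probability is at most $\exp(\frac12k-\frac14k\log\log n)$.
\end{itemize}
For large $n$, the last two ranges each contribute at most $1$. Thus $\chi^2(Q,P)\le7$ at $\eta=\eta_0$.

Expanding (\ref{chi}) gives
\[
\chi^2(Q,P)=\sum_{\emptyset\ne A\subseteq\{1,\dots,n\}}E\Big[E\Big(\prod_{i\in A}\varphi(e_i)\,\Big|\,W,\tilde Y\Big)^2\Big].
\]
This is a polynomial in $\eta^2$ with nonnegative coefficients and no constant term. Hence $\chi^2(Q,P)\le7\eta^2/\eta_0^2$ for $|\eta|\le\eta_0$, and $\TV(Q,P)\le C|\Delta|/\Delta_n$. As $\eta$ varies over this range, $\Delta$ covers $[-c_0\Delta_n,c_0\Delta_n]$ for some $c_0>0$.

\emph{Returning to the prior $\Pi$.} With probability tending to one, $W^TW\succeq(n/2)I$, and then $g_1(W^TW)^{-1}\preceq(g/n)I$. On this event, adding an independent normal vector to $\beta_W$ gives it the law $N(0,(g/n)I)$. Add $W$ times this vector to $\tilde Y$. Then draw $(\beta_1,\beta_2)$ from the prior, and add
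\[
\beta_1+\beta_2U_i-z_\tau-\Delta'-\Delta U_i
\]
to the $i$th response. These operations are the same under $P$ and $Q$, so they do not increase total variation. On the stated event they produce the two laws in the lemma.
\end{proof}

\end{document}
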